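# Self-Sufficiency of Regular Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information sensitivity of one functional to another is itself a functional of the data distribution. This paper asks when the reported functionals are locally sufficient for their own sensitivities. On a finite sample space, one control can be sufficient for at most two targets, and the covariance must then be Neyman's two-sample formula with a design effect that is a perfect square. On any sample space, a self-sufficient covariance of constant curvature has curvature $m^2/4$ for a positive integer $m$. All of these cases occur, and we list the locally symmetric ones. On an open set of distributions with seven cells, a pair of functionals has exactly nine times the trinomial covariance.

## 1. Introduction

A table of estimates travels further than the data behind it. Mukhin (2018) [14] showed that the asymptotic covariance of two regular estimators is a directional derivative. A reader of the table can therefore predict how one parameter responds to a small change in another. After that change the covariance is different, and to continue one ordinarily needs the whole distribution. The sensitivity of the variance to the mean is the third cumulant, whose sensitivity to the mean is the fourth cumulant, and so on. We ask when this regress stops.

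Let $\theta=(\theta_1,\dots,\theta_k)$ be functionals on a nonparametric model $\mathcal P$, with influence functions $\tilde\theta_i$. Their information sensitivities form the asymptotic covariance matrix
$$\Sigma_{ij}(P)=\partial_{\theta_j}\theta_i=P\,\tilde\theta_i\tilde\theta_j .$$
In the language of [14], $\theta$ has local sufficiency one for another functional if the influence function of that functional lies in the span of the $\tilde\theta_i$. We require this of the entries of $\Sigma$, and we require it to persist under counterfactual changes. Call a nonempty submanifold $M\subset\mathcal P$ a *counterfactual model* if the gradients of the $\theta_i$ are tangent to it.

**Definition 1.** The functional $\theta$ is *self-sufficient* on a counterfactual model $M$, with smooth *covariance function* $V$, if
$$\Sigma-V\circ\theta\quad\text{and its differential on }\mathcal P\text{ vanish at every point of }M .$$
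It is *distribution-free* if $M$ is open in $\mathcal P$. A component $\nu$ of $\theta$ is a *sufficient control* if $V$ depends only on $\nu$.

We determine which $V$ are possible in two settings.

First, let $\nu$ be a sufficient control for a scalar target $\psi$ on a finite sample space. Write $\Lambda=\sigma_{\psi\nu}/\sigma_{\nu\nu}$ and $\Delta=\sigma_{\psi\nu}^2/\sigma_{\psi\psi}\sigma_{\nu\nu}$. Then there are a function $p$ of the control, constants $\alpha,\beta$ and an *integer* $m\ge1$ such that
$$\sigma_{pp}=m^2p(1-p),\qquad \sigma_{\psi\psi}(1-\Delta)=\frac{\alpha^2}{p}+\frac{\beta^2}{1-p}. \tag{1}$$
The coefficient $\Lambda$ is unrestricted. Every $m$ occurs, and no control is sufficient for three targets (Theorem 12).

Second, on any sample space, let $k\ge2$ and let the metric $V^{-1}$ be locally symmetric. This covers the three statistical surfaces of [14]. The possible geometries are exactly the spheres and the complex and quaternionic projective spaces whose least curvature is $m^2/4$ (Theorem 10).

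Several literatures bear on the question. The measures $\Lambda$ and $\Delta$ are studied by Andrews, Gentzkow and Shapiro (2017, 2020) [1, 2]. Van der Laan and Gruber (2016) [22] and Mukhin [15] integrate gradients into paths of distributions. Holland (1973) [10] asks when a given covariance function can be made constant by reparametrization.

In geometric terms, a distribution-free functional is a Riemannian submersion from an open piece of a sphere. O'Neill (1966, 1967) [17, 18] gives the lower bound $1/4$ on its curvature and the lifting of geodesics and Jacobi fields. Gromoll and Grove (1985) [7] treat one-dimensional fibers, which here means two functionals of four cells. Submersions of a whole sphere with connected fibers are Hopf fibrations, by Gromoll and Grove (1988) [8] and Wilking (2001) [23], so their round bases have $m\le2$. Radeschi (2014) [19] obtains $m=2$ in every dimension from Clifford systems.

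We borrow three further ideas. Lempert and Szőke (1991) [12] relate ratios of Jacobi fields to Pick functions, and Szőke (1991) [20] classifies complete surfaces of revolution by complex continuation. Products of group elements are used to build submersions and submetries by Terng and Thorbergsson (1995) [21] and by Lebedeva, Petrunin and Zolotov (2019) [11]. The obstruction that excludes the Cayley plane is due to Bettiol and Mendes (2018) [4].

The contribution here is the local integrality of curvature, its converse for every integer, and the classification (1). Three limits should be noted. The classification of sufficient controls assumes finite support. We do not classify covariance functions outside the two settings above. Finally, we construct distribution-free examples only for $m=2^a$ and, on round surfaces, for $m=3\cdot2^a$. For the other integers our counterfactual model is a proper submanifold, and we do not know whether it can be open.

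Section 2 interprets the definition. Section 3 works out one surface explicitly. Section 4 develops the geometry, and Section 5 proves the classifications. Section 6 contains the constructions, and Section 7 contains two deferred proofs.

## 2. Econometric Introduction to Self-Sufficiency

Suppose for now that the sample space is finite, and let $\mathbb P_n$ be the empirical distribution. Tangency of the gradients to $M$ says that $\hat\theta=\theta(\mathbb P_n)$ is efficient under the maintained model $M$. Its covariance can be estimated by the sandwich $\Sigma(\mathbb P_n)$ or by the formula $V(\hat\theta)$. By the delta method, self-sufficiency says that
$$\Sigma(\mathbb P_n)-V(\hat\theta)=o_P(n^{-1/2})\qquad\text{for every }P\in M .$$
Equivalently, the formula is exact on $M$ and has no first-order error under misspecification.

*Example 1.* Cell probabilities are distribution-free, with $V=\operatorname{diag}\theta-\theta\theta^T$.

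*Example 2.* Let $D$ and $Y$ be binary. Put $p=P(D=1)$, $\pi_d=P(Y=1\mid D=d)$ and
$$\psi=2\alpha\arcsin\sqrt{\pi_1}+2\beta\arcsin\sqrt{\pi_0}.$$
Then $p$ is a sufficient control, and (1) holds with $m=1$. The variance of $\psi$ has the two-sample form of Neyman (1923) [16].

*Example 3.* Let $D$ be binary, with a nonconstant propensity score $e(Z)\in(0,1)$. Take $\theta_1=2P(D=1)-1$ and the overlap $\theta_2=2P\sqrt{e(1-e)}$. The influence functions are
$$2D-1-\theta_1\quad\text{and}\quad \big((1-e)/e\big)^{D-1/2}-\theta_2 ,$$
so $\Sigma=I-\theta\theta^T$. The metric $V^{-1}$ is that of the unit hemisphere, which is the case $m=2$.

**2.1 Design effects.** Consider the covariance function
$$V=\varphi\,(\operatorname{diag}\theta-\theta\theta^T) \tag{2}$$
with a constant design effect $\varphi>0$. For $k=1$ every $\varphi$ occurs locally: take $\theta=\sin^2\big(\sqrt\varphi\,\arcsin\sqrt{P(A)}\big)$. For $k\ge2$ the metric $V^{-1}$ has curvature $\varphi/4$, and O'Neill's bound gives $\varphi\ge1$. We will see that the possible values are exactly $1,4,9,\dots$.

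## 3. Statistical surfaces

On a finite sample space, $s=\sqrt P$ identifies the distributions of full support with an orthant of the unit sphere. The spherical gradient of $\theta_i$ is $\nabla\theta_i=2s\tilde\theta_i$, and these gradients have Gram matrix $4\Sigma$. We give the parameter space the metric
$$g=(4V)^{-1},$$
whose curvature is four times that of $V^{-1}$.

The equality $\Sigma=V\circ\theta$ holds at $s$ exactly when every parameter direction $y$ has a *horizontal lift*. This is a tangent vector $Y$ such that
$$d\theta(Y)=y,\qquad \langle Y,W\rangle=g\big(y,d\theta(W)\big)\quad\text{for every tangent vector }W. \tag{3}$$
Explicitly, $Y=\sum_i(gy)_i\nabla\theta_i$. A map with this property at every point is a Riemannian submersion. Any small open subset of the sphere can be rotated into the orthant, so positivity of the coordinates can be ignored in local constructions.

Write $S^k(1/m)$ for the unit sphere $S^k$ with its metric multiplied by $m^{-2}$. In suitable coordinates this is the metric $g$ of (2) with $\varphi=m^2$. Examples 1 and 3 give the surfaces with $m=1$ and $m=2$. The next surface is not the base of a submersion of any whole unit sphere, but it does occur locally.

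**Theorem 2 (Seven cells).** On an open set of distributions with seven cells there is a pair of smooth functionals with
$$\Sigma=9(\operatorname{diag}\theta-\theta\theta^T).$$

*Proof.* Write $\mathbb R^7=\mathbb H\oplus\operatorname{Im}\mathbb H$, where $\mathbb H$ denotes the quaternions. Let $M_3\subset S^6$ be the hypersurface of points
$$s=(a,b)=3^{-1/2}(\sqrt2\,q,\,v),\qquad |q|=|v|=1,$$
and put $F(s)=qv\bar q\in S^2(1/3)$.

For a unit imaginary quaternion $B\perp v$, let $Y=(aB,Bb)$. Since $B$ and $v$ anticommute, $Y$ is tangent to $M_3$ and $y:=dF(Y)=3qBv\bar q$. As $B$ varies, $y$ runs through all $g$-unit vectors. A general tangent vector to $M_3$ is $W=3^{-1/2}(\sqrt2\,qA,w)$, with $A,w$ imaginary and $w\perp v$. We compute
$$3g\big(y,dF(W)\big)=\langle Bv,\,Av-vA+w\rangle=2\langle B,A\rangle+\langle Bv,w\rangle=3\langle Y,W\rangle .$$
Thus (3) holds for vectors tangent to $M_3$.

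One direction is missing. The linear map $Z(a,b)=(-b,\operatorname{Im}a)$ is skew-symmetric. Because $b$ and $Bb$ are imaginary,
$$\langle Zs,Y\rangle=-\langle b,aB\rangle+\langle a,Bb\rangle=\operatorname{Re}(aBb)-\operatorname{Re}(aBb)=0 .$$
The vector $(a,-2b)$ is normal to $M_3$ in $S^6$, and its inner product with $Zs$ is $-3\langle a,b\rangle$. Near a point with $\langle a,b\rangle\ne0$, the map $(\rho,s)\mapsto e^{\rho Z}s$ is therefore a local diffeomorphism from $\mathbb R\times M_3$ to $S^6$.

Extend $F$ by $F(e^{\rho Z}s)=F(s)$. Both sides of the second identity in (3) vanish for $W=Zs$, so (3) holds in full at points of $M_3$. The maps $e^{\rho Z}$ are isometries, so it holds on an open subset of $S^6$. Take for $\theta$ the squares of two coordinates of $F$, in an orthonormal basis in which all three coordinates are nonzero. $\square$

The lifts $Y$ on $M_3$ form the distribution of two rolling spheres with radii in the ratio $1:3$, known for its $G_2$ symmetry; see Baez and Huerta (2014) [3].

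## 4. Geometry of self-sufficient functionals

**4.1 Differential structure.** Let $H=L^2(\mu)$ and $s(P)=\sqrt{dP/d\mu}$. The following assumption is maintained throughout.

**Assumption 3.** The model $\mathcal P$ is a smooth Banach manifold of distributions equivalent to $\mu$. The map $s:\mathcal P\to H$ is smooth, and its differential is injective with dense range in $s^\perp$. The functional $\theta$ is smooth, and $\Sigma$ is positive definite. The gradients $\nabla\theta_i=2s\tilde\theta_i$ are smooth vector fields on $\mathcal P$ that restrict to smooth vector fields on $M$.

We identify tangent vectors with their images in $H$. On a finite sample space the assumption only asks that $\theta$ be a smooth submersion on an open subset of the simplex. The parameter space $\Theta=\theta(M)$ is open, and (3) holds at every point of $M$.

**Remark 4.** Locally, Definition 1 is equivalent to the condition that each $d\Sigma_{ij}$ lie in the span of $d\theta_1,\dots,d\theta_k$ at every point of $M$. Indeed, this condition makes $\Sigma$ locally constant on the fibers of $\theta|_M$, which defines $V$. The differential of $\Sigma-V\circ\theta$ is then a combination of the $d\theta_i$ that vanishes on all the gradients, so it is zero. The converse is immediate.

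**Lemma 5.** Let $\theta$ be self-sufficient on $M$, and let $\chi:(\Theta,g)\to(\Theta',g')$ be a Riemannian submersion. Then $\chi\circ\theta$ is self-sufficient on $M$, with $V'=(4g')^{-1}$.

*Proof.* The new gradients are combinations of the old ones, and
$$\Sigma'-V'\circ\chi\circ\theta=d\chi\,(\Sigma-V\circ\theta)\,d\chi^T. \qquad\square$$

**4.2 Geodesics.** A geodesic $\gamma$ of $g$ solves Hamilton's equations
$$\dot\gamma=4V\xi,\qquad \dot\xi_i=-2\,\xi^T(\partial_iV)\,\xi .$$
Its *lift* through a point of $M$ above $\gamma(0)$ is the solution in $M$ of $\dot s=\sum_i\xi_i(t)\nabla\theta_i$. The lift exists for a short time and depends smoothly on the initial data. If $\Sigma=V\circ\theta$ on $M$, it projects to $\gamma$.

**Lemma 6.** Suppose that $\Sigma=V\circ\theta$ on a counterfactual model $M$. Then $\theta$ is self-sufficient if and only if every lift of a unit-speed geodesic is an arc of a great circle, $\ddot s=-s$.

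*Proof.* For fixed $\xi$, put $N=\sum_i\xi_i\nabla\theta_i$. Let $D$ denote differentiation of $H$-valued maps. Differentiating $d(\xi^T\theta)=\langle N,ds\rangle$ in a chart shows that $\langle D_WN,W'\rangle$ is symmetric in $W$ and $W'$. Along a lift, for every tangent vector $W$ to $\mathcal P$, we therefore have
$$\langle\ddot s,W\rangle=\sum_i\dot\xi_i\,d\theta_i(W)+\langle D_WN,N\rangle=2\,\xi^T\,d(\Sigma-V\circ\theta)(W)\,\xi .$$
If $\theta$ is self-sufficient, this vanishes. By density, $\ddot s$ is a multiple of $s$, and $\|s\|=\|\dot s\|=1$ gives $\ddot s=-s$. Conversely, if $\ddot s=-s$ for all lifts, the symmetric matrix $d(\Sigma-V\circ\theta)(W)$ has zero quadratic form. $\square$

**4.3 Jacobi fields.** From here on $\theta$ is self-sufficient. Fix a unit-speed geodesic $\gamma$ and a lift, defined on an open interval $I$ of length less than $\pi$. The geometry of $\Theta$ determines inner products between gradients taken at *different* distributions on the lift.

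**Proposition 7.** Let $t,\tau\in I$. Let $J$ be the Jacobi field with $J(\tau)=0$ and $J'(\tau)=y\perp\dot\gamma(\tau)$, and let $z$ be a tangent vector at $\gamma(t)$. The horizontal lifts $Y$ at $s(\tau)$ and $Z$ at $s(t)$ satisfy
$$g(J(t),z)=\sin(t-\tau)\,\langle Y,Z\rangle .$$

*Proof.* Take $y$ of unit length. Vary $\gamma$ through the geodesics that leave $\gamma(\tau)$ with velocity $\dot\gamma(\tau)\cos\epsilon+y\sin\epsilon$. For small $\epsilon$ their lifts through $s(\tau)$ exist up to time $t$. By Lemma 6 they are
$$s_\epsilon(t)=\cos(t-\tau)\,s(\tau)+\sin(t-\tau)\big(\dot s(\tau)\cos\epsilon+Y\sin\epsilon\big).$$
Differentiate at $\epsilon=0$. The vector $\sin(t-\tau)Y$ is tangent to $M$ at $s(t)$, and $d\theta$ maps it to $J(t)$. Now apply (3). $\square$

Call a parallel unit normal field $e$ along $\gamma$ *principal* if $R(e,\dot\gamma)\dot\gamma=K(t)e$. Let $E(t)$ be its lift. If $j_\tau$ solves $j''+Kj=0$ with $j_\tau(\tau)=0$ and $j_\tau'(\tau)=1$, then
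$$\langle E(t),E(\tau)\rangle=\frac{j_\tau(t)}{\sin(t-\tau)} . \tag{4}$$
The right side must therefore be a positive semidefinite kernel. This has two consequences.

**Lemma 8.** If $K$ is constant along $\gamma$, then $K=m^2$ for a positive integer $m$.

*Proof.* Let $j(t)=\sin(\sqrt K\,t)/\sqrt K$, read as $t$ when $K=0$. The function $c(t)=j(t)/\sin t$ is even and meromorphic, with poles only at nonzero multiples of $\pi$. By (4), $c(t-\tau)=\langle E(t),E(\tau)\rangle$. Differentiating $n$ times in each variable gives
$$(-1)^nc^{(2n)}(0)=\|E^{(n)}(t)\|^2\ge0 .$$
Hence $c(\mathrm it)$ has nonnegative Taylor coefficients. For $0<t<\pi$ it follows that
$$|c(t)|\le c(\mathrm it)\le c(\mathrm i\pi)<\infty .$$
So $c$ has no pole at $\pi$. This means $j(\pi)=0$, which holds only for $K=1,4,9,\dots$. $\square$

**Lemma 9.** Let the sample space be finite. Suppose that $e$ is principal and that $je$ is a Jacobi field without zeros on $I$. Then
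$$\frac1{j(t)^2}=\sum_{i=1}^L\frac{w_i}{\sin^2(t-\lambda_i)}, \tag{5}$$
where $w_i>0$ and the $\lambda_i$ are real and distinct modulo $\pi$.

The proof uses Löwner's theorem and is given in Section 7.1.

## 5. Self-sufficiency of regular estimators

A positive definite function $V$ *occurs* at a parameter value if, near that value, it is the covariance function of a self-sufficient functional.

**5.1 Symmetric geometries.**

**Theorem 10 (Quantization of curvature).** Let $k\ge2$, and let the metric $V^{-1}$ be locally symmetric. Then $V$ occurs if and only if both of the following hold:

1. Locally, $V^{-1}$ is a multiple of the standard metric of a sphere, a complex projective space or a quaternionic projective space.
2. Its least sectional curvature is $m^2/4$ for a positive integer $m$.

Every such $V$ occurs on a finite sample space.

*Proof.* In a locally symmetric space, a unit eigenvector of $R(\cdot,\dot\gamma)\dot\gamma$ normal to $\dot\gamma$ extends to a principal field with constant $K$. By Lemma 8, all these eigenvalues for the metric $g$ are squares of positive integers. In particular the sectional curvature is positive. Its minimum is such an eigenvalue, which proves the second condition.

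A locally symmetric space of positive curvature is locally a sphere, a complex or quaternionic projective space, or the Cayley plane [9]. Section 7.2 excludes the Cayley plane. Sections 6.1 and 6.2 construct the remaining cases. $\square$

**Corollary 11 (Design effects are squares).** For $k\ge2$, the covariance function (2) occurs if and only if $\varphi=m^2$ for a positive integer $m$. It requires at least $m+2$ points of support.

*Proof.* The first claim is the spherical case of Theorem 10. The kernel (4) is $\sin m(t-\tau)/\big(m\sin(t-\tau)\big)$, which has rank $m$. Every $E(t)$ is orthogonal to the plane of the great circle $s(\cdot)$, so $\dim H\ge m+2$. $\square$

**5.2 Sufficient controls.** Let $\theta=(\psi,\nu)$, with targets $\psi\in\mathbb R^l$, $l\ge1$, and a scalar control $\nu$. For a covariance function depending only on $\nu$, put
$$\Lambda=\frac{V_{\psi\nu}}{V_{\nu\nu}},\qquad \Omega=V_{\psi\psi}-\frac{V_{\psi\nu}V_{\nu\psi}}{V_{\nu\nu}},\qquad r=\int\frac{d\nu}{2\sqrt{V_{\nu\nu}}}.$$
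Thus $r$ is the variance-stabilized control. For one target, $\Omega=\sigma_{\psi\psi}(1-\Delta)$.

**Theorem 12 (Characterization of sufficient controls).** A positive definite covariance function that depends only on $\nu$ occurs on a finite sample space if and only if, locally and for some choice of the constant in $r$,
$$\Omega=\frac{\alpha\alpha^T}{\sin^2mr}+\frac{\beta\beta^T}{\cos^2mr}. \tag{6}$$
Here $m$ is a positive integer, the constant vectors $\alpha,\beta$ span $\mathbb R^l$, and a term with a zero vector is omitted. In particular $l\le2$. There is no condition on $\Lambda$.

Setting $p=\sin^2mr$ gives (1).

*Proof.* Section 6.3 proves existence. For necessity, change coordinates to $r$ and $\phi=\psi-\int\Lambda\,d\nu$. Then
$$g=dr^2+d\phi^TU(r)^{-1}d\phi,\qquad U=4\Omega .$$
By Lemma 5, we may replace $\phi$ by any linearly independent combinations of its components. Let $r_0$ be the value of $r$ at the point under study.

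*Step 1. For one target, $U$ is even about each of its poles.* Let $l=1$ and $f=1/U$. For $0\le\epsilon<f(r_0)$ there is a unit-speed geodesic from the given point with
$$\dot\phi=\sqrt\epsilon\,U,\qquad \dot r=\sqrt{1-\epsilon U}.$$
The Killing field $\partial_\phi$ has squared length $f$ and tangential component $\sqrt\epsilon$. Its normal component is therefore a Jacobi field $je$ with $j^2=f-\epsilon$. On a surface, the unit normal $e$ is principal.

Lemma 9 with $\epsilon=0$ gives
$$U(r)=\sum_i\frac{w_i}{\sin^2(r-\lambda_i)},\qquad w_i>0. \tag{7}$$
So $f$ is meromorphic on $\mathbb C$, with a double zero at each pole of $U$.

Now fix one $\epsilon\in(0,f(r_0))$. By Lemma 9, $\Phi(t)=\epsilon+j(t)^2$ is meromorphic on $\mathbb C$. Regard $t$ as a function of $r$ along this geodesic. Near $r_0$,
$$f(r)=\Phi(t(r)),\qquad t'(r)^2=\frac{f(r)}{f(r)-\epsilon}. \tag{8}$$

Let $\lambda$ be a pole of $U$. Continue $t(r)$ analytically to a point near $\lambda$, avoiding the discrete set where $f\in\{0,\epsilon,\infty\}$. Both identities in (8) persist. The function $f/(f-\epsilon)$ has a double zero at $\lambda$. Hence $t$ extends holomorphically to $\lambda$, and $t-t(\lambda)$ has a double zero there. Consequently there is a holomorphic germ $\iota$ with
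$$\iota(\lambda)=\lambda,\qquad \iota'(\lambda)=-1,\qquad t\circ\iota=t .$$
The first identity in (8) gives $f\circ\iota=f$. The second then gives $(t'\circ\iota)^2=t'^2$. Differentiating $t\circ\iota=t$ now yields $\iota'^2=1$. So $\iota(r)=2\lambda-r$, and $U(2\lambda-r)=U(r)$.

*Step 2. The poles are equally spaced.* For general $l$, apply Step 1 to each nonzero combination $c^T\phi$. By polarization,
$$U(r)=\sum_{i=1}^L\frac{W_i}{\sin^2(r-\lambda_i)},$$
with nonzero symmetric matrices $W_i$ and real $\lambda_i$ distinct modulo $\pi$. Comparing poles with (7) shows that the $W_i$ are positive semidefinite. For a dense set of $c$, all $c^TW_ic$ are positive, so $c^TUc$ is even about every pole of $U$. The same is then true of $U$.

List the poles in increasing order. Evenness makes consecutive gaps equal and gives $W_{i-1}=W_{i+1}$. Periodicity makes the common gap $\pi/L$ and gives $W_{i+L}=W_i$. Put the origin of $r$ at a pole and use
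$$\sum_{i=0}^{m-1}\frac1{\sin^2(r-i\pi/m)}=\frac{m^2}{\sin^2mr}.$$
We obtain
$$U=\frac A{\sin^2mr}+\frac B{\cos^2mr}$$
with $A,B$ positive semidefinite. If $L$ is even, $m=L/2$. If $L$ is odd, all the $W_i$ coincide, $m=L$ and $B=0$.

*Step 3. The matrices $A$ and $B$ have rank at most one.* Suppose $\operatorname{rank}A\ge2$. Pass to two combinations of the targets on which $A$ is positive definite, and diagonalize $A$ and $B$ simultaneously. With $p=\sin^2mr$, this gives
$$U=\operatorname{diag}(U_1,U_2),\qquad U_i=\frac1p+\frac{b_i}{1-p}.$$
A surface on which $\phi_2$ is constant is fixed by a reflection, so it is totally geodesic and its unit normal $e$ is parallel. In this surface take the geodesic with $\dot r=\sqrt{1-\epsilon U_1}$, for small $\epsilon>0$. The Killing field $\partial_{\phi_2}=U_2^{-1/2}e$ is a Jacobi field along it, so $e$ is principal. By Lemma 9, $U_2(r(t))$ extends to a meromorphic function whose poles are all double.

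On the other hand, $p(t)$ is nonconstant and satisfies
$$\dot p^2=4m^2\big[p(1-p)-\epsilon(1-p)-\epsilon b_1p\big].$$
Differentiating shows that $p(t)=c_0+c_1\cos(2mt+c_2)$ with $c_1\ne0$. This entire function has a complex zero, at which $\dot p^2=-4m^2\epsilon\ne0$. So $U_2(r(t))$ has a simple pole, a contradiction.

The same argument applies to $B$ after shifting $r$ by $\pi/(2m)$. This proves (6). The vectors $\alpha,\beta$ span $\mathbb R^l$ because $\Omega$ is positive definite. $\square$

**Remark 13.** Theorem 12 also constrains plug-in estimators on general sample spaces. It is enough that the identity $\Sigma=V\circ\nu$ hold near one finitely supported distribution, among distributions with the same support.

## 6. Examples

**6.1 Spheres.**

**Proposition 14.** For all $k\ge2$ and $m\ge1$, the metric $g$ of $S^k(1/m)$ occurs on a finite sample space, at every point.

*Proof.* Choose a Clifford system: a linear map $v\mapsto C(v)$ from $\mathbb R^{k+1}$ to symmetric $d\times d$ matrices with $C(v)^2=|v|^2I$. Such a system exists for every $k$ [19]. Give matrices the inner product $d^{-1}\operatorname{tr}(A^TB)$.

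Let $G$ be the spin group generated by the products $C(v)C(v')$ of unit vectors. It consists of orthogonal matrices, and it acts on $\mathbb R^{k+1}$ through all rotations by $C(q\cdot v)=qC(v)q^T$. For orthonormal $u,y$, put $B(u,y)=C(y)C(u)$. Anticommutation gives $B^2=-I$ and
$$e^{tB}=I\cos t+B\sin t,\qquad e^{tB}\cdot u=u\cos2t+y\sin2t. \tag{9}$$
For $A$ in the Lie algebra of $G$, it also gives
$$\langle y,A\cdot u\rangle=\langle C(y),AC(u)-C(u)A\rangle=2\langle B,A\rangle. \tag{10}$$

Write $m=2n+\delta$ with $\delta\in\{0,1\}$. Let $M_m$ be the set of unit vectors
$$s=m^{-1/2}\big(\sqrt2\,q_1,\dots,\sqrt2\,q_n,\ \delta v\big),\qquad q_i\in G .$$
Here $v$ ranges over $S^k$ if $\delta=1$, and it is a fixed unit vector if $\delta=0$. Define
$$F(s)=q_1\cdots q_n\cdot v\in S^k(1/m).$$
Extend $F$ to a neighborhood of $M_m$ in the ambient unit sphere by nearest-point projection.

Fix $s\in M_m$, let $u=F(s)$, and let $y\perp u$ be a Euclidean unit vector. For $1\le i\le n+1$, let $u_i,y_i$ be the images of $u,y$ under $(q_1\cdots q_{i-1})^{-1}$, and put $B_i=B(u_i,y_i)$. Then $u_{n+1}=v$ and $B_iq_i=q_iB_{i+1}$. Consider the curve in $M_m$ given by
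$$q_i(t)=e^{tB_i}q_i,\qquad v(t)=e^{\delta tB_{n+1}/2}\cdot v .$$
By (9), it is a unit-speed great circle. Moving all the exponentials to the left shows that its image is
$$e^{mtB_1/2}\cdot u=u\cos mt+y\sin mt,$$
a unit-speed geodesic of $g$.

Let $Y$ be the initial velocity of the curve. For a tangent vector $W=m^{-1/2}(\sqrt2A_1q_1,\dots,\sqrt2A_nq_n,\delta w)$ to $M_m$, equation (10) gives
$$m\langle Y,W\rangle=\sum_{i=1}^n\langle y_i,A_i\cdot u_i\rangle+\delta\langle y_{n+1},w\rangle=\langle y,dF(W)\rangle .$$
The first and last expressions also vanish when $W$ is normal to $M_m$. Thus $Y$ satisfies (3) for the direction $my$.

It follows that, in any chart of $S^k$, the gradients of $F$ are tangent to $M_m$ and $\Sigma=V\circ F$ on $M_m$. The curve above is horizontal at all times, because $dF$ preserves only the lengths of horizontal vectors. So all lifts of geodesics are great circles, and Lemma 6 gives self-sufficiency. Finally, rotate a point above the desired parameter value into the positive orthant. $\square$

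**6.2 Projective spaces.** For $n\ge2$, the Hopf maps from $S^{2n+1}(1/m)$ and $S^{4n+3}(1/m)$ are Riemannian submersions onto $\mathbb{CP}^n$ and $\mathbb{HP}^n$, with sectional curvatures ranging over $[m^2,4m^2]$. These spaces occur by Proposition 14 and Lemma 5. For $n=1$ the projective spaces are spheres.

**6.3 Two-sample formula.** Parametrize $S^3(1/m)$ by $(e^{\mathrm i\phi_1}\sin mr,\ e^{\mathrm i\phi_2}\cos mr)$. In the coordinates $(\phi_1,\phi_2,r)$ its covariance function is
$$V=\frac14\operatorname{diag}\Big(\frac{m^2}{\sin^2mr},\ \frac{m^2}{\cos^2mr},\ 1\Big).$$
Let $\nu=\nu(r)$ be the required change of coordinate, and set
$$\psi=\frac2m(\alpha\phi_1+\beta\phi_2)+\int\Lambda\,d\nu .$$
By Lemma 5, the functional $(\psi,\nu)$ realizes (6). If $\beta=0$, use polar coordinates on $S^2(1/m)$ instead, which also covers the points with $\cos mr=0$. The case $\alpha=0$ is symmetric.

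**6.4 Distribution-free functionals.**

**Proposition 15.** Every covariance function in Theorems 10 and 12 with $m=2^a$ belongs to a distribution-free functional. So does that of $S^2(1/m)$ with $m=3\cdot2^a$.

*Proof.* We use the Clifford map of [19]. Let $C_0,\dots,C_N$ be the matrices of a Clifford system on an orthonormal basis, and put $F_i(s)=\langle C_is,s\rangle$ for $1\le i\le N$. The spherical gradients are $2(C_is-F_is)$, so $\Sigma=I-FF^T$. At an eigenvector of $C_0$ we have $F=0$. Near such a point, $F$ is a Riemannian submersion onto an open subset of $S^N(1/2)$.

Suppose an open subset of $S^N$ submerses onto an open subset of $S^k(1/m)$. Halve all lengths and precompose with $F$, after a rotation that makes the domains overlap. This doubles $m$. Start from the identity map or from Theorem 2, and then apply Sections 6.2 and 6.3. $\square$

## 7. Appendix

**7.1 Proof of Lemma 9.** We use Löwner's theorem [13, 5]. Let $\Psi$ be a real $C^1$ function on an open interval. If the kernel $(\Psi(z)-\Psi(z'))/(z-z')$ is positive semidefinite, then $\Psi$ continues analytically to the upper half-plane, where it has nonnegative imaginary part. A real rational function with this property has the form
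$$\Psi(z)=c_0+c_1z+\sum_i\frac{\gamma_i}{x_i-z},\qquad c_1\ge0,\quad \gamma_i>0,\quad x_i\in\mathbb R. \tag{11}$$

Let $h'=j^{-2}$. Reduction of order gives $j_\tau(t)=j(t)j(\tau)\big(h(t)-h(\tau)\big)$. Shift time so that $I\subset(-\pi/2,\pi/2)$. Put $z=\tan t$, $\Psi(z)=h(t)$ and $\hat E(z)=E(t)\cos t/j(t)$. Then (4) becomes
$$\frac{\Psi(z)-\Psi(z')}{z-z'}=\langle\hat E(z),\hat E(z')\rangle ,$$
so Löwner's theorem applies.

Since $H$ is finite-dimensional, there is a nontrivial relation $\sum_ia_i\hat E(z_i)=0$ with distinct $z_i$. Its inner product with $\hat E(z)$ gives
$$\Psi(z)\sum_i\frac{a_i}{z-z_i}=\sum_i\frac{a_i\Psi(z_i)}{z-z_i}.$$
Thus $\Psi$ is rational and has the form (11). Write $x_i=\tan\lambda_i$ and differentiate in $t$, using
$$\frac d{dt}\,\frac1{\tan\lambda-\tan t}=\frac{\cos^2\lambda}{\sin^2(t-\lambda)},\qquad \frac d{dt}\tan t=\frac1{\sin^2(t-\pi/2)}.$$
This proves (5). $\square$

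**7.2 The Cayley plane.** Suppose that $g$ is locally symmetric and occurs. Fix $P\in M$, and let $T$ be the tangent space of $\Theta$ at $\theta(P)$. Extend $x,y\in T$ to constant fields in normal coordinates, and let $X,Y$ be their lifts. At $P$ define the bilinear map
$$A(x,y)=D_XY+g(x,y)\,s .$$
Along the geodesic with initial velocity $x$, the field $y$ is parallel to first order. Lemma 6 therefore gives $A(x,x)=0$, so $A$ is a linear map on $\bigwedge^2T$.

Let $x$ be a unit vector and $e$ a principal field with eigenvalue $K$. In the notation of Lemma 8,
$$\|A(x,e)\|^2=\|\dot E(0)\|^2=-c''(0)=(K-1)/3 .$$
By Proposition 7, the lifts of orthogonal principal fields are orthogonal at all pairs of times, and hence so are their derivatives. It follows that the sectional curvature of any orthonormal pair is $1+3\|A(x,y)\|^2$, as in O'Neill's formula. The positive definite form
$$Q(\omega)=|\omega|^2+3\|A\omega\|^2$$
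thus agrees with the curvature form on decomposable bivectors.

The Cayley plane admits no such form [4], for the following reason. Under the isotropy group $\operatorname{Spin}(9)$, the space $\bigwedge^2\mathbb R^{16}$ splits into irreducible summands of dimensions $36$ and $84$, the first being the holonomy algebra [6]. The curvature form is therefore a multiple of $|\omega_{36}|^2$.

Average $Q$ over $\operatorname{Spin}(9)$ and subtract the curvature form. The result is $a|\omega_{36}|^2+b|\omega_{84}|^2$ with $b>0$, and it vanishes on decomposable bivectors. On unit decomposable bivectors this reads $(a-b)|\omega_{36}|^2+b=0$. So $|\omega_{36}|^2$ is constant on them, and the sectional curvature is constant. This is false for the Cayley plane. $\square$
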